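# The Memory Needed to Survive Deep Fades in Event-Triggered Control of Single-Input Single-Output Interval Type-2 Fuzzy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-triggered loop holds each faded packet until the next event, so one deep fade can lock it at a spurious equilibrium. This paper determines how much controller memory prevents this in single-input single-output interval type-2 (IT2) fuzzy systems. The fades are i.i.d., with an atomless law whose support is an interval $[\xi_-,\xi_+]\subset[0,\infty)$. A design must be mean-square exponentially stable with finite $\mathscr H_\infty$ gain on some footprint of uncertainty, however narrow, and at all sufficiently small trigger thresholds, zero included.

Consider a plant with an odd number of real poles above one, no poles on the unit circle, nonzero static gain, and uncertainty that reaches its unstable modes. If $\xi_-=0$, no memory order suffices. Otherwise the order is at least $L^2/\ell+L-O(\ln L)$. Here $L=\ln(1/\xi_-)+O(1)$, and $\ell>0$ is twice the excess of the channel's mean-square capacity over the plant's entropy. For minimum-phase plants of relative degree one, signed trigger weights attain this bound up to $O(\ln L)$, whereas the decreasing weights of Kong and Wang force an order of at least $c/\xi_-$. The latter rate is sharp for first-order plants.

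## I. Introduction

IT2 Takagi–Sugeno models describe uncertain nonlinear plants by linear local models whose membership grades are known only to lie in a footprint of uncertainty (FOU). A controller must therefore work for every membership function in the footprint [2].

Feeding back past measurements is a common way to reduce conservatism, and it raises the question of how many are needed. For switched systems under arbitrary switching, memory is unnecessary if nonlinear state feedback is allowed [3]. For delayed feedback control of periodic orbits, the least memory was found in [4] through extremal polynomials. That setting also has a parity obstruction, the odd-number limitation [5].

In networked systems, event triggers reduce traffic. Dynamic triggers add an auxiliary variable to the threshold [6], and memory triggers also test past data [7].

Channel fading imposes its own limit. If every sample is sent, a minimum-phase plant of relative degree one is mean-square stabilizable exactly when the mean-square capacity exceeds the plant's entropy [8], [9]. This condition involves only the mean and variance of the fades. Event-triggered control under packet loss has been treated using acknowledgements or a bound on successive losses [10], [11], and dynamic triggers for IT2 systems under fading appear in [12].

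Kong and Wang [1] combine these elements. Their memory output-feedback (MOF) controller uses $\kappa$ outputs, and their memory dynamic event-triggering mechanism (MDETM) averages past errors with decreasing weights. They give design conditions in terms of the mean and variance, and report that performance improves with $\kappa$. However, equation (27) of [1] treats the held fade as independent of the current state, which fails between events. To the author's knowledge, no lower bound on the memory of this architecture is known.

This paper gives such bounds for single-input single-output plants, for designs that remain valid as the threshold is lowered to zero. Under Assumptions 1 and 2 below, the contributions are as follows.

(1) Besides the classical second-moment condition, a design must satisfy a zero-frequency condition at *every* possible fade. For linear gains with a nonzero first tap and a trigger that monitors the control signal, the two conditions are also sufficient.

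(2) For an odd number of real poles above one, the least memory is $L^2/\ell+L+O(\ln L)$, and it is infinite if the fades reach zero. For an even number it stays bounded.

(3) In the odd case, the weights prescribed in [1] need memory of order at least $1/\xi_-$. Freeing the weights reduces this to order $\ln^2(1/\xi_-)$, and no choice of weights or fuzzy gains does better.

The polynomial estimate behind (2) is a finite form of the $e^{O(\sqrt N)}$ growth bound for orthogonal polynomials in the Szegő class. That bound and its sharpness are known; see [13], [14].

**Notations.** The variable $z$ is the unit delay and $\mathbb D$ is the closed unit disc. A polynomial is *stable* if it has no zero in $\mathbb D$. The $L^2$ norm on the unit circle with normalized measure is $\|\cdot\|_2$. A row vector $K=(K_1,\dots,K_\kappa)$ is identified with $K(z)=\sum_hK_hz^{h-1}$, and $\mathbf 1$ is the all-ones vector.

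## II. Model Description and Problem Formulation

### A. Discrete-Time IT2 Fuzzy Plant

Consider two rules with local models $(A\pm A_\Delta,\,B\pm B_\Delta)$ and grades $(1\pm\delta(x))/2$:

$$x(t+1)=Ax(t)+Bu(t)+f(t),\qquad y(t)=Cx(t),\tag{1}$$

$$f(t)=\delta(x(t))\big(A_\Delta x(t)+B_\Delta u(t)\big)+B_dd(t).$$

Here $x\in\mathbb R^n$, the signals $u,d,y$ are scalar, and $y$ is also the regulated output. The unknown function $\delta$ is continuous, with $|\delta|\le\eta$, where $\eta$ is the width of the FOU. A constant actuator failure factor can be absorbed into $B$ and $B_\Delta$.

Write

$$a(z)=\det(I-zA),\qquad G(z)=zC(I-zA)^{-1}B=b(z)/a(z),$$

and define $b_d$ like $b$, with $B_d$ in place of $B$. Let $M=\prod_i\max(1,|\lambda_i|)$, over the eigenvalues $\lambda_i$ of $A$. The equilibrium with output one is $u^*=1/G(1)$, $x^*=(I-A)^{-1}Bu^*$.

**Assumption 1.** $A$ has no eigenvalue of modulus one, $G(1)\ne0$, and $(A,g)$ is stabilizable, where $g=A_\Delta x^*+B_\Delta u^*$.

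**Assumption 2.** The polynomials $b(z)/z$ and $b_d(z)/z$ are stable. That is, both channels are minimum phase with relative degree one.

Note that $a(1)<0$ exactly when an odd number of eigenvalues lie in $(1,\infty)$.

### B. MDETM Subject to Fading

As in Fig. 1 of [1], a packet contains the window $Y(t)=(y(t),\dots,y(t-\kappa+1))^T$. For a matrix $W$ with $\kappa$ columns, set $t_0=0$, $\varpi(0)=0$ and

$$t_{k+1}=\min\big\{t>t_k:\ |W(Y(t)-Y(t_k))|^2\ge\rho y(t)^2+\varpi(t)/\nu\big\},\tag{2}$$

$$\varpi(t+1)=\mu\varpi(t)+\rho y(t)^2-|e(t)|^2,\tag{3}$$

where $e(t)=W(Y(t)-Y(t_k))$ for $t_k\le t<t_{k+1}$. The constants satisfy $0<\mu<1$ and $\nu\mu\ge1$, so $\varpi\ge0$ by induction. For $\rho=0$, every sample is sent.

The trigger is called *ordered* if $W$ is a single row $\varrho$ with

$$\varrho_1>\varrho_2\ge\dots\ge\varrho_\kappa\ge0,\qquad \textstyle\sum_h\varrho_h=1 .$$

This is the prescription in Remark 1 of [1].

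The controller receives $P_k=\xi(t_k)Y(t_k)$. The fades $\xi(t)$ are i.i.d. and atomless, with mean $\bar\xi$, variance $\sigma^2$, and support $[\xi_-,\xi_+]\subset[0,\infty)$. Put

$$\Lambda=\frac{\bar\xi^2}{\sigma^2},\qquad \ell=\ln\frac{1+\Lambda}{M^2},\qquad L=\ln\frac{M(\bar\xi-\xi_-)}{\xi_-}.$$

The mean-square capacity is $\frac12\ln(1+\Lambda)$, and the entropy is $\ln M$.

### C. MOF Controller

The input is

$$u(t)=\mathcal K(P_k)P_k,\qquad t_k\le t<t_{k+1},$$

where $\mathcal K$ is any continuous row-vector function. This covers MOF controllers with any number of rules and continuous membership functions. Let $K=\mathcal K(0)$ and

$$p(z)=a(z)-\bar\xi\,b(z)K(z).$$

### D. Closed-Loop System

With $X(t)=(x(t),y(t-1),\dots,y(t-\kappa+1))$, of dimension $n'=n+\kappa-1$, the plant becomes

$$X(t+1)=\mathcal AX(t)+\mathcal Bu(t)+\mathcal Ef(t),\qquad v(t):=KY(t)=\mathcal CX(t).$$

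Here $\det(I-z\mathcal A)=a(z)$, the transfer function from $u$ to $v$ is $K(z)G(z)$, and $\mathcal{CB}=K_1CB$.

**Definition 1.** A design $(\mathcal K,W)$ is *admissible* if there are $\eta,\rho_0>0$ such that the following hold for every $\rho\in[0,\rho_0]$ and every continuous $\delta$ with $|\delta|\le\eta$.

(i) There are $c$ and $\theta<1$ such that $\mathbb E|X(t)|^2\le c\theta^t|X(0)|^2$ when $d=0$.

(ii) There is a finite $\gamma$ such that $\mathbb E\sum y(t)^2\le\gamma^2\sum d(t)^2$ for $X(0)=0$ and all deterministic square-summable $d$.

Let $\kappa_{\rm free}$ be the least order of an admissible design, and $\kappa_{\rm ord}$ the least order with an ordered trigger.

**Remark 1.** Properties (i) and (ii) are the goals of [1]. Its design inequalities remain true when $\rho$ is lowered, which motivates the range $[0,\rho_0]$. Designs that lose stability when more samples are sent are not considered.

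## III. Main Results

The first theorem identifies the conditions on a design.

**Theorem 1.** Let Assumption 1 hold.

(a) Every admissible design satisfies

$$p\text{ is stable and }\|a/p\|_2^2<1+\Lambda,\tag{C1}$$

$$\xi K(1)G(1)\ne1\quad\text{for all }\xi\in[\xi_-,\xi_+].\tag{C2}$$

(b) Under Assumption 2, every admissible design with an ordered trigger has $K$ equal to a multiple of $\varrho$.

(c) Conversely, let $\mathcal K\equiv K$ satisfy (C1), (C2) and $K_1CB\neq0$, and let $K$ lie in the row space of $W$. Then the design is admissible.

**Proof of (a).** Take $\rho=0$, $\delta=0$, $d=0$ and the initial state $sX(0)$. As $s\to0$, $X(t)/s$ converges pathwise to the state of the linear loop $u=\xi(t)v$. By Fatou's lemma, that loop is mean-square exponentially stable. Lemma A1 gives (C1).

Suppose $\xi_0K(1)G(1)=1$ for some $\xi_0$ in the support. Take $\rho>0$, $d=0$ and $X(0)=(x^*,1,\dots,1)$. With gain $K$, fade $\xi_0$ and $\delta=0$, the input is $u^*$ and the state stays constant. This is a locked run in the sense of Lemma A2, and that lemma contradicts (i).

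**Proof of (b).** With $\varrho_{\kappa+1}=0$,

$$(1-z)\varrho(z)=\varrho_1-\sum_{h=1}^\kappa(\varrho_h-\varrho_{h+1})z^h .$$

The differences are nonnegative, they sum to $\varrho_1$, and the first is positive. So the right side vanishes in $\mathbb D$ only at $z=1$. Since $\varrho(1)=1$, $\varrho$ is stable. This is the Eneström–Kakeya argument.

Suppose $K$ is not a multiple of $\varrho$. Expand $K(z)/\varrho(z)=\sum_i c_iz^i$, and let $j\ge1$ be least with $c_j\ne0$. Choose $\xi_0\neq0$ in the support so that

$$\hat y(1):=(u^*/\xi_0-c_0)/c_j\notin\{0,1\}.$$

Extend this value to a sequence with $\hat y(t)=0$ for $t\le0$, $\hat y(t)=1$ for $t>j$, and $\hat y(t)\ne\hat y(t-1)$ for $1\le t\le j+1$. Define $y$ by $\varrho Y(t)=\hat y(t)$, with $y(t)=0$ for $t\le0$. Then $y(t)\to1$, and

$$KY(j+1)=c_0+c_j\hat y(1)=u^*/\xi_0 .$$

For small $\rho>0$, this output triggers transmissions at $t=0,\dots,j+1$, with strict inequality in (2). Afterwards the error is zero, while $\varpi>0$ because $y(1)\ne0$. So there are no further transmissions. With gain $K$ and all fades equal to $\xi_0$, the input is $u^*$ from time $j+1$ on.

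For $\delta=0$ and $X(0)=0$, this output is produced by the disturbance

$$d(t)=\big(y(t+1)-CAx(t)-CBu(t)\big)/(CB_d).$$

With $\Pi=I-B_dC/(CB_d)$, the state then obeys

$$x(t+1)=\Pi\big(Ax(t)+Bu(t)\big)+B_d\,y(t+1)/(CB_d).$$

The matrix $\Pi A$ is Schur, because $\det(I-z\Pi A)=b_d(z)/(zCB_d)$. Hence $x(t)\to x^*$, and the run is locked. Lemma A2 gives a finitely supported disturbance with $\mathbb E\sum y^2=\infty$, contradicting (ii).

**Proof of (c).** Let $\rho,\eta\le1$. Call $t$ *silent* if it is not a transmission time. For $t_k\le t<t_{k+1}$, put $\varepsilon(t)=v(t)-v(t_k)$. The row-space condition gives $|\varepsilon|\le c|e|$. Put $\bar v(t)=v(t_k)$ at silent times and $\bar v(t)=0$ otherwise. Then

$$|u(t)-\xi(t)v(t)|\le\xi_+\big(2|\bar v(t)|+|\varepsilon(t)|\big).$$

*Step 1: basic estimates.* The fade $\xi(t)$ is independent of $X(t)$. By Lemma A1 and Young's inequality, there are a positive definite quadratic form $V$ and $\theta<1$ with

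$$\mathbb EV(X(t+1))\le\theta\,\mathbb EV(X(t))+c\,\mathbb E\big(\bar v(t)^2+\varepsilon(t)^2+|f(t)|^2\big).$$

Fix $\zeta_0>1$ with $\zeta_0\theta<1$ and $\zeta_0\mu\le1$. For $\zeta\in[1,\zeta_0]$, write $\|w\|_T^2=\mathbb E\sum_{t=0}^T\zeta^t|w(t)|^2$. Constants $c$ below do not depend on $T,\zeta,\rho,\eta$, or on the parameter $\beta$ of Step 3. Summation gives

$$\|X\|_T^2\le c\big(|X(0)|^2+\|\bar v\|_T^2+\|\varepsilon\|_T^2+\|f\|_T^2\big).\tag{4}$$

Multiplying (3) by $\zeta^t$ and summing gives $\|e\|_T^2\le\rho\|y\|_T^2$, since $\varpi\ge0$ and $\zeta\mu\le1$. Also $|u|\le\xi_+(|v|+|\varepsilon|)$. Therefore

$$\|\varepsilon\|_T^2\le c\rho\|X\|_T^2,\qquad\|f\|_T^2\le c\eta^2\|X\|_T^2+c\|d\|_T^2.\tag{5}$$

*Step 2: long silences.* By the Cayley–Hamilton theorem, for $t\ge n'$,

$$\sum_{i=0}^{n'}a_i\,v(t-i)=\sum_{i=1}^{n'}\big((Kb)_i\,u(t-i)+\Gamma_if(t-i)\big).$$

Here $a_i$ and $(Kb)_i$ are polynomial coefficients, and the $\Gamma_i$ are constant rows. If $t_k+n'\le t<t_{k+1}$, then $u=\xi(t_k)\bar v(t)$ and $v=\bar v(t)+\varepsilon$ throughout $[t-n',t]$. Hence

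$$a(1)\big(1-\xi(t_k)K(1)G(1)\big)\bar v(t)=\sum_i\Gamma_if(t-i)-\sum_ia_i\varepsilon(t-i).$$

By (C2) and compactness, the coefficient of $\bar v(t)$ is bounded away from zero. These times thus contribute at most $c(\|\varepsilon\|_T^2+\|f\|_T^2)$ to $\|\bar v\|_T^2$.

*Step 3: short silences.* Let $J_t$ be the event that $t$ is a transmission time and $t+1$ is silent. The remaining times contribute at most $c\sum_{t<T}\zeta^t\,\mathbb E[v(t)^21_{J_t}]$. On $J_t$,

$$\varepsilon(t+1)=Z_t+\mathcal{CE}f(t),\qquad Z_t:=K_1CB\,\xi(t)v(t)+\mathcal C(\mathcal A-I)X(t).$$

Let $0<\beta<1$. Given $X(t)$ with $v(t)\ne0$, the event $|Z_t|\le\beta|v(t)|$ confines $\xi(t)$ to an interval of length $2\beta/|K_1CB|$. Its probability is at most $\omega(\beta)$, the largest mass of such an interval. The law is atomless, so $\omega(\beta)\to0$ as $\beta\to0$. Off this event, $v(t)^2\le\beta^{-2}Z_t^2$. Together with Step 2, this gives

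$$\|\bar v\|_T^2\le c\,\omega(\beta)\|X\|_T^2+c\beta^{-2}\big(\|\varepsilon\|_T^2+\|f\|_T^2\big).\tag{6}$$

*Step 4: conclusion.* Combining (4)–(6),

$$\|X\|_T^2\le c|X(0)|^2+c\beta^{-2}\|d\|_T^2+c\big[\omega(\beta)+\beta^{-2}(\rho+\eta^2)\big]\|X\|_T^2 .$$

The left side is finite. Choose $\beta$, and then $\rho_0$ and $\eta$, so that the last coefficient is below $1/2$. Taking $\zeta=\zeta_0$ gives (i), and taking $\zeta=1$ gives (ii). ∎

**Remark 2.** Parts (a) and (b) use only arbitrarily small states, so they apply to every IT2 plant whose FOU contains (1) near the origin. They also hold for finite-variance laws supported on an unbounded interval, such as Rayleigh and Rician laws.

Condition (C2) requires a large static gain, while (C1) limits the gain that a given memory can supply. The next theorem quantifies this conflict.

**Theorem 2.** Let Assumption 1 hold. If $\ell\le0$, no design is admissible. If $\ell>0$, the following hold, with implied constants depending only on the plant and $\Lambda$.

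(a) If $a(1)<0$ and $\xi_-=0$, no design of any order is admissible.

(b) If $a(1)<0$ and $\xi_->0$, then as $L\to\infty$,

$$\kappa_{\rm free}\ge L^2/\ell+L-O(\ln L).$$

Under Assumption 2,

$$\boxed{\ \kappa_{\rm free}=L^2/\ell+L+O(\ln L).\ }$$

The upper bound is achieved by a linear gain $K$ with the single-row trigger $W=K/K(1)$.

(c) If $a(1)>0$ and Assumption 2 holds, then $\kappa_{\rm free}=O(1)$, uniformly in the fading law.

**Proof.** Define

$$\tilde a(z)=\prod_{|\lambda_i|<1}(1-\lambda_iz)\prod_{|\lambda_i|>1}(1-z/\bar\lambda_i).$$

This polynomial is real and stable, $\tilde a(0)=1$, and $|a|=M|\tilde a|$ on the unit circle. So (C1) says that

$$p\text{ is stable and }\|\tilde a/p\|_2^2<e^\ell.\tag{7}$$

The norm is at least $\tilde a(0)/p(0)=1$, which forces $\ell>0$. This is the classical limit of [8].

Let $a(1)<0$ and assume (C1), so that $p(1)>0$. The affine function $\xi\mapsto a(1)-\xi b(1)K(1)$ is negative at $0$ and equals $p(1)$ at $\bar\xi$. It vanishes at

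$$\xi_c=\frac{1}{K(1)G(1)}=\frac{\bar\xi\,|a(1)|}{|a(1)|+p(1)}\in(0,\bar\xi).\tag{8}$$

Thus (C2) holds exactly when $\xi_c<\xi_-$, which proves (a). For $\xi_->0$, (C2) is equivalent to

$$p(1)/\tilde a(1)>e^L.\tag{9}$$

For a stable $\phi$ with $\phi(0)=1$, let $\phi^{[m]}$ be the degree-$m$ Taylor polynomial of $1/\phi$. Then $\phi\,\phi^{[m]}=1+O(\theta^m)$ on $\mathbb D$, for some $\theta<1$. For the fixed polynomials used below, choose $m=O(\ln L)$ to make this error $O(L^{-3})$.

*Lower bound.* An admissible design satisfies (7) and (9). Put $q=p\,\tilde a^{[m]}$, so that $q=(p/\tilde a)(1+O(L^{-3}))$ on $\mathbb D$. For large $L$, $q$ is stable, $q(0)=1$, and

$$\ln\|1/q\|_2^2\le\ell+O(L^{-3}),\qquad\ln q(1)\ge L-O(L^{-3}).$$

Lemma A3(a) gives

$$n+\kappa-1+m\ \ge\ \deg q\ \ge\ L^2/\ell+L-O(1).$$

*Upper bound.* Apply Lemma A3(b) with parameters $L+L^{-2}$ and $\ell-L^{-2}$. It gives a polynomial $q$ of degree $N=L^2/\ell+L+O(1)$, with $|q|\ge e^{-O(\sqrt N)}$ on $\mathbb D$. Put $b_0=b/(zCB)$ and define

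$$p=\tilde a\,q\,b_0b_0^{[m]}+a\big(1-b_0b_0^{[N]}\big).$$

The second term is $O(\theta^N)$, which is negligible against the lower bound on $|q|$. Hence $p=\tilde aq\,(1+O(L^{-3}))$ on $\mathbb D$, and (7) and (9) hold for large $L$.

Moreover,

$$a-p=b_0\big(a\,b_0^{[N]}-\tilde aq\,b_0^{[m]}\big),$$

and the bracket vanishes at zero. So $K=(a-p)/(\bar\xi b)$ is a polynomial with at most $N+m+n$ coefficients. The inequalities are strict, so a small perturbation ensures $K_1\ne0$. Theorem 1(c) completes the proof of (b).

For (c), run the same construction with a fixed large number in place of $L$, so that $p(1)>a(1)>0$. Then, for all $\xi\ge0$,

$$a(1)-\xi b(1)K(1)=a(1)+(\xi/\bar\xi)\big(p(1)-a(1)\big)>0 .$$

So (C2) holds, and Theorem 1(c) applies. ∎

Ordered weights fall far short of this bound.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $a(1)<0$ and $\xi_->0$. Then

$$\kappa_{\rm ord}>\frac{\sigma\,|CB|}{|G(1)|\,\xi_-}.$$

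If in addition $\ell>0$ and $G(z)=CBz/(1-\lambda z)$, then $\kappa_{\rm ord}=\Theta(\bar\xi/\xi_-)$, with constants depending only on $\lambda$ and $\Lambda$.

**Proof.** Since $a/p=1+\bar\xi K_1CB\,z+\cdots$, Parseval's identity and (C1) give the first inequality below. The second is $\xi_c<\xi_-$, by (8).

$$|K_1|<\frac1{\sigma|CB|},\qquad |K(1)|>\frac1{|G(1)|\,\xi_-}.\tag{10}$$

By Theorem 1(b), $K$ is a multiple of $\varrho$. Hence $|K(1)|\le\kappa|K_1|$, and the lower bound follows.

In the first-order case, $a=(1-\lambda z)b_0$ and $\lambda=M>1$. Choose $K$ by

$$-\bar\xi\,CB\,zK(z)=(\lambda-\lambda^{-1})z+\epsilon\Phi(z),\qquad\Phi(z)=\sum_{h=1}^\kappa\Big(1-\frac h{\kappa+1}\Big)z^h.$$

Then $W=K/K(1)$ is ordered, and $p=b_0p_\epsilon$ with $p_\epsilon=1-z/\lambda+\epsilon\Phi$.

Nonnegativity of the Fejér kernel gives $\operatorname{Re}\Phi\ge-1/2$ on $\mathbb D$, and summation by parts gives $|\Phi|\le2/|1-z|$. For $0<\epsilon\le1-1/\lambda$, it follows that $\operatorname{Re}p_\epsilon\ge(1-1/\lambda)/2$ and

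$$|1/p_\epsilon-1/p_0|\le c\min\big(1,\epsilon/|1-z|\big).$$

So $p$ is stable, and $\|a/p\|_2^2\to\lambda^2<1+\Lambda$ as $\epsilon\to0$, uniformly in $\kappa$. Fix $\epsilon$ so that (C1) holds for every $\kappa$.

Since $p_\epsilon(1)>\epsilon\kappa/2$, (8) gives $\xi_c<\xi_-$ once $\kappa\ge2(\lambda-1)\bar\xi/(\epsilon\xi_-)$. Theorem 1(c) applies. ∎

**Remark 3.** The inequalities (10) hold for every admissible design, ordered or not. The newest sample can therefore supply only a fraction $O(\xi_-)$ of the static gain. Requiring it to have the largest weight is what makes ordered triggers expensive.

**Remark 4.** In the constructions, $\eta$ and $\rho_0$ depend on the fading law and may be very small. The constructions show that the memory bounds are sharp, but they make no claim about transmission rates.

## IV. Numerical Studies

**Example 1.** Consider the example of [1]. Its first and third rules coincide, and its regulated output is $0.05y$. The normalized grade of its second rule is $0.36$ at the origin. For $|x_1|\le0.5$, the FOU allows this grade to take any value in $[0.34,0.38]$. It therefore contains (1) locally, with

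$$A=\begin{bmatrix}1.0136&0\\-0.264&0.228\end{bmatrix},\quad B=\begin{bmatrix}1.136\\0.408\end{bmatrix},\quad A_\Delta=\begin{bmatrix}-0.24&0\\0.1&-0.2\end{bmatrix},\quad B_\Delta=\begin{bmatrix}0.1\\0.3\end{bmatrix},$$

$C=[1\ \ 0]$ and $B_d=[1\ \ 1]^T$.

Here $G(z)=1.136z/(1-1.0136z)$, both $b/z$ and $b_d/z$ are multiples of $1-0.228z$, and $g_1\approx-0.241$. So Assumptions 1 and 2 hold, and $a(1)<0$.

Take $\bar\xi=0.8$ and $\sigma^2=0.05$, reading $\xi^*$ in [1] as the variance that it is defined to be. The Beta$(1.76,0.44)$ law has these moments and support $[0,1]$. By Theorem 2(a) and Remark 2, it admits no design of any order. Hence the finite $\mathscr H_\infty$ levels in Table I of [1] cannot be guarantees that cover all laws with these moments, the whole FOU and all smaller thresholds.

For $\xi_->0$, one has $\ell\approx2.598$. For this instance of (1), one may take $p=\tilde aq$ directly, with $q$ from Lemma A3(b). This gives $\kappa_{\rm free}\le N+1$ for any integer $N>(L+\ell/2)^2/\ell$. Table I evaluates this bound and that of Theorem 3.

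**Table I.** Memory order for different fade depths.

| $\xi_-$ | $10^{-4}$ | $10^{-6}$ | $10^{-8}$ | $0$ |
|---|---|---|---|---|
| $\kappa_{\rm ord}$ is at least | 31 | 3042 | 304106 | $\infty$ |
| $\kappa_{\rm free}$ is at most | 42 | 87 | 148 | $\infty$ |

## V. Conclusions

When faded packets are held between events, admissibility depends on the deepest possible fade as well as on the mean and variance. For plants satisfying Assumptions 1 and 2, with $\ell>0$ and an odd number of real poles above one, ordered weights need memory of order at least $1/\xi_-$. The optimal memory is asymptotic to $\ln^2(1/\xi_-)/\ell$. Fades that reach zero call for a different protocol, for example one with time-outs or acknowledgements. The sharp constants for nonminimum-phase and multi-input plants remain to be determined.

## Appendix

**Lemma A1** ([8], [15, Ch. 9]). The loop $X(t+1)=(\mathcal A+\xi(t)\mathcal{BC})X(t)$ is mean-square exponentially stable if and only if $\bar{\mathcal A}=\mathcal A+\bar\xi\mathcal{BC}$ is Schur and $\sigma^2\sum_{t\ge0}(\mathcal C\bar{\mathcal A}^t\mathcal B)^2<1$. In that case, some positive definite quadratic form contracts in expectation at each step.

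This condition is (C1), because $\det(I-z\bar{\mathcal A})=p$ and $a/p=1+\bar\xi\sum_{t\ge0}\mathcal C\bar{\mathcal A}^t\mathcal B\,z^{t+1}$.

For the next lemma, fix $\rho>0$. Consider a solution with $\delta=0$, constant gain $K$, and all fades equal to one point $\xi_0$ of the support. Call it a *locked run* if:

- the test in (2) never holds with equality;
- there is a last transmission $t_*$, with $\xi_0KY(t_*)=u^*$ and $WY(t_*)=W\mathbf 1$;
- $x(t)\to x^*$.

**Lemma A2.** Let Assumption 1 hold, and let a locked run have initial state $X(0)$ and disturbance $d$. For every $\eta>0$, there are a continuous $\delta$ with $|\delta|\le\eta$, a number $s>0$ and a time $T$ with the following property. The actual loop, started from $sX(0)$ and driven by $s\,d(t)1_{\{t<T\}}$, satisfies $y(t)>s/2$ for all $t>T$ with positive probability.

**Proof.** Measure windows in the maximum norm. Choose $\epsilon\in(0,1/2)$ so that the trigger is silent whenever the current window is within $\epsilon$ of $\mathbf 1$ and the stored window is within $\epsilon$ of $Y(t_*)$. This is possible because the error is then $O(\epsilon)$, while the threshold is at least $\rho/4$. Choose $T_0>t_*$ so that the window of the locked run is within $\epsilon/2$ of $\mathbf 1$ for $t\ge T_0$.

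Take a row $F$ with $A+gF$ Schur, and a norm in which $A+gF$ is a contraction. Let $E_r$ be the closed ball of radius $r$ about $x^*$ in that norm. The map

$$\Psi(x,u)=Ax+Bu+F(x-x^*)\,(A_\Delta x+B_\Delta u)$$

satisfies $\Psi(x^*,u^*)=x^*$, and its $x$-derivative there is $A+gF$. For sufficiently small $r$, therefore:

- $\Psi(\cdot,u)$ maps $E_r$ into its interior for all $u$ near $u^*$;
- $|Cx-1|<\epsilon/2$ on $E_r$, and $|F(x-x^*)|\le\eta$ on $E_{2r}$;
- $E_r$ contains no state $x(t)\ne x^*$ of the locked run with $t<T_0$.

Let $T$ be the first time from $T_0$ on with $x(T)\in E_r$. Take a continuous $\chi$ with values in $[0,1]$ that equals one on $E_r$. Let it vanish outside $E_{2r}$ and at the finitely many states $x(t)\notin E_r$ with $t<T$. Put $\delta_1(x)=\chi(x)F(x-x^*)$.

Then $\delta_1(x(t))=0$ for all $t<T$. With $\delta_1$ and the truncated disturbance, the run is unchanged up to time $T$, and $x(T+1)$ lies in the interior of $E_r$.

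Now set $\delta(x)=\delta_1(x/s)$. Divide $x,y,u,d$ by $s$ and $\varpi$ by $s^2$. The actual loop becomes the loop with $\delta_1$ and gain $\mathcal K(s\,\cdot)$, which tends to $K$ locally uniformly as $s\to0$.

Take $s$ small, and suppose that $\xi(0),\dots,\xi(T)$ are close to $\xi_0$. This event has positive probability. By continuity and the absence of ties, the loop makes the same decisions as the locked run up to time $T$. It stores a window within $\epsilon$ of $Y(t_*)$ and holds an input near $u^*$. It also has $x(T+1)\in E_r$, with $Y(T+1)$ within $\epsilon$ of $\mathbf 1$. By induction, it never transmits again and stays in $E_r$. ∎

**Lemma A3.** Let $L,\ell>0$, and consider real stable polynomials $q$ with $q(0)=1$, $q(1)\ge e^L$ and $\|1/q\|_2^2\le e^\ell$.

(a) Every such polynomial has degree at least $L^2/\ell+L$.

(b) One exists of each degree $N\ge(L+\ell/2)^2/\ell$. If also $N>\ell$, it can be chosen with $|q|\ge(1-\sqrt{\ell/N})^N$ on $\mathbb D$.

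**Proof.** The following facts are classical [13, §§1.5, 1.7]. The real stable polynomials of degree at most $N$ with $q(0)=1$ are exactly the polynomials $q_N$ generated by

$$q_0=1,\qquad q_j(z)=q_{j-1}(z)+\alpha_jz^jq_{j-1}(1/z),\qquad\alpha_j\in(-1,1).$$

Moreover, $\|1/q_N\|_2^{-2}=\prod_j(1-\alpha_j^2)$.

The recursion gives $q_N(1)=\prod_j(1+\alpha_j)$. It also gives $|q_N|\ge\prod_j(1-|\alpha_j|)$ on the circle, and hence on $\mathbb D$ by the minimum principle. Write $\alpha_j=\tanh\tau_j$, and let $\bar\tau$ be the mean of the $\tau_j$. Then

$$\ell_0:=\ln\|1/q_N\|_2^2=2\sum_j\ln\cosh\tau_j,\qquad L_0:=\ln q_N(1)=N\bar\tau-\ell_0/2 .$$

(a) Comparing derivatives for $\tau\ge0$ shows that $\ln\cosh\tau\ge\sqrt{1+\tau^2}-1$. By convexity of $\ln\cosh$,

$$\sqrt{1+\bar\tau^2}\le1+\frac{\ell_0}{2N}.$$

Squaring gives $(L_0+\ell_0/2)^2\le N\ell_0+\ell_0^2/4$. Since $q\neq1$, $\ell_0>0$, and so

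$$N\ge L_0^2/\ell_0+L_0\ge L^2/\ell+L .$$

(b) Take all $\tau_j$ equal to the number $\tau>0$ with $2N\ln\cosh\tau=\ell$. Since $\ln\cosh\tau\le\tau^2/2$, we have $L_0\ge\sqrt{N\ell}-\ell/2\ge L$. Finally, $\alpha_j^2=1-e^{-\ell/N}\le\ell/N$, which gives the bound on $|q|$. ∎

## References

[1] S. Kong and M. Wang, "Memory-based control with event-triggered protocol for interval type-2 fuzzy network system under fading channel," arXiv:2412.06401, 2024.

[2] H. K. Lam et al., "Control design for interval type-2 fuzzy systems under imperfect premise matching," *IEEE Trans. Ind. Electron.*, vol. 61, 2014.

[3] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

[4] D. Dmitrishin, A. Khamitova, A. Korenovskyi, and A. Stokolos, "Optimal stabilization of a cycle in nonlinear discrete systems," arXiv:1307.7369, 2013.

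[5] T. Ushio, "Limitation of delayed feedback control in nonlinear discrete-time systems," *IEEE Trans. Circuits Syst. I*, vol. 43, 1996.

[6] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[7] E. Tian et al., "An improved memory-event-triggered control for networked control systems," *J. Franklin Inst.*, vol. 356, 2019.

[8] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, 2005.

[9] N. Xiao, L. Xie, and L. Qiu, "Feedback stabilization of discrete-time networked systems over fading channels," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] P. Tallapragada, M. Franceschetti, and J. Cortés, "Event-triggered second-moment stabilization of linear systems under packet drops," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[11] V. Dolk and M. Heemels, "Event-triggered control systems under packet losses," *Automatica*, vol. 80, 2017.

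[12] Z. Zhang, S.-F. Su, and Y. Niu, "Dynamic event-triggered control for interval type-2 fuzzy systems under fading channel," *IEEE Trans. Cybern.*, vol. 51, 2021.

[13] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. AMS, 2005.

[14] S. Denisov and S. Kupin, "On the growth of the polynomial entropy integrals for measures in the Szegő class," arXiv:1112.5478, 2011.

[15] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
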